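# Planning for Denied Observation: Tight Exponents for Known Submodular Problems with Unknown Disabled Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In game-theoretic multiagent control, each agent responds to the actions it observes. For a nondecreasing submodular objective, standard utility designs have a price of anarchy of order $1/k$ when $k$ agents are blind or isolated. We ask how much a designer gains by preparing a fallback utility for each agent to use if it loses observation. The designer knows the objective and the action sets, but not which agents will be blind, isolated, or disabled. Performance is measured against the optimum of the agents that are not disabled. With at most $k$ compromised agents, we show that the best price of anarchy of a deterministic design is $\Theta(k^{-1/2})$. For randomized designs whose draws are hidden from the adversary, it is $k^{-1/4}$ up to logarithmic factors. If such a design must also be computed in polynomial time from value queries, it is $k^{-1/3}$ up to logarithmic factors. All three guarantees hold for any number of blind or isolated agents, provided at most $k$ are disabled.

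## I. Introduction

A common way to control a multiagent system is to give each agent a utility function and let the agents settle at an equilibrium [1]. When the system objective is nondecreasing and submodular, every equilibrium of a valid utility game attains at least half of the optimum [2]. This guarantee assumes that the agents can observe one another.

Grimsman, Seaton, Marden, and Brown [3] studied what happens when that assumption fails. An agent may be *blind* (it sees nobody), *isolated* (it is blind and nobody sees it), or *disabled* (it cannot act). They showed that $k$ blind or isolated agents lower the price of anarchy of valid utility games to $1/(k+2)$. Their blind agents behave as though every teammate were disabled. They left open how unobserved teammates should be modeled and which utilities are optimal. Later work treats general information graphs and optimizes utilities that are chosen without knowledge of the action sets [4]–[6]. Randomization has also been used to balance nominal and compromised performance [7].

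This paper takes up the open questions of [3] for a designer who knows the problem before deployment. If no agent could be disabled, this designer would tell each agent to fall back on its part of one optimal profile. The difficulty arises when the failures of [3] occur together: a blind agent cannot tell which teammates remain, so it cannot tell which optimum to pursue.

We determine the cost of this uncertainty for three classes of designs.

| Designs | Achievable price of anarchy | Upper bound | Result |
|---|---|---|---|
| Deterministic | $\Omega(k^{-1/2})$ | $O(k^{-1/2})$ | Theorem 1 |
| Randomized | $\Omega(k^{-1/4}/\log^2k)$ | $O(k^{-1/4}\log^2k)$ | Theorem 2 |
| Randomized, polynomial time | $\Omega(k^{-1/3}/\log^2k)$ | $O(k^{-1/3}\log k)$ | Theorem 3 |

Here the benchmark is the optimum of the surviving agents, and the adversary does not see the designer's random draws.

One might expect a square root to be the limit even with randomization. For $n$ players with correlated private types and submodular welfare, Fujii [8] showed that acting on one's own type secures a $\Theta(n^{-1/2})$ fraction of the optimum in the worst case. Theorem 2, our main result, shows that uncertainty about who survives is substantially cheaper than uncertainty about arbitrary types. Theorem 3 shows that polynomial-time designs can recover only part of this difference.

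### A. Model Preliminaries

A problem $G=(N,\mathcal A,W)$ has agents $N=\{1,\dots,n\}$, a finite resource set $\mathcal R$, and action sets $\mathcal A_i\subseteq2^{\mathcal R}$ that contain $\emptyset$. The objective $W:2^{\mathcal R}\to\mathbb R$ is nondecreasing and submodular, with $W(\emptyset)=0$. For a profile $a\in\mathcal A=\prod_i\mathcal A_i$ and $J\subseteq N$, write
$$a_J=\bigcup_{i\in J}a_i,\qquad \mathrm{OPT}(J)=\max_{a\in\mathcal A}W(a_J).$$

Let $W(X\mid Y)=W(X\cup Y)-W(Y)$. This quantity is subadditive in $X$ and nonincreasing in $Y$. In particular, for every $Y\subseteq\mathcal R$,
$$W(a_J)\le W(Y)+\sum_{i\in J}W(a_i\mid Y).\tag{1}$$

### B. Compromised Agents and Fallback Utilities

A *design* gives each agent a nominal utility $U_i:\mathcal A\to\mathbb R$ and a fallback utility $V_i:\mathcal A_i\to\mathbb R$. A *compromise* consists of disjoint sets $B,I,D$ of blind, isolated, and disabled agents. Let $K=B\cup I\cup D$, and call $S=N\setminus D$ the set of *survivors*. The agents behave as follows.

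1. Agents in $D$ play $\emptyset$.
2. Agents in $B\cup I$ know that they have lost observation, and they maximize $V_i$.
3. All other agents maximize $U_i$, evaluated with the actions of $I$ replaced by $\emptyset$.

The model of [3] is the case $V_i(a_i)=U_i(a_i,\emptyset)$. Our designs use the marginal contribution utility $\mathrm{MC}_i(a)=W(a_i\mid a_{N\setminus\{i\}})$ as $U_i$.

### C. Evaluating a Design Rule

A *rule* maps $(G,k)$ to a design, possibly at random. It is *efficient* if it tabulates the $V_i$ in time polynomial in $k$ and the size of the explicitly listed action sets, using a value oracle for $W$.

Let $W^{\rm ne}$ be the least value of $W(a_N)$ over pure Nash equilibria $a$, or $0$ if none exists. The price of anarchy of a rule is
$$\mathrm{PoA}_k=\inf\frac{\mathbb E\,[W^{\rm ne}]}{\mathrm{OPT}(S)},$$
where the infimum is over all problems and all compromises with $|K|\le k$ and $\mathrm{OPT}(S)>0$. Thus the adversary knows the rule but not its random draws. We compare with $\mathrm{OPT}(S)$ because a single disabled agent can make the ratio to $\mathrm{OPT}(N)$ zero [3].

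## II. Results

Throughout, $k\ge2$. Each lower bound on $\mathrm{PoA}_k$ below requires only $|D|\le k$, with $B$ and $I$ unrestricted. Each upper bound holds whether the survivors are blind, isolated, or a mixture of the two.

### A. Deterministic Designs

**Theorem 1.** *There is an efficient deterministic rule with $\mathrm{PoA}_k\ge1/(186\sqrt k)$. Every deterministic rule has $\mathrm{PoA}_k\le2/\lfloor\sqrt k\rfloor$.*

The rule arranges agents in layers, so that any subset of a layer has value at least proportional to its size. Either many survivors share a layer, or the survivors could not have achieved much in any case.

When $k=n$, actions are single resources, and $W$ counts resources, the square-root law follows from the semi-matching skeletons of Konrad and Rosén [9]. Our example for the upper bound is the complete-graph example familiar from oblivious routing [10].

We first reduce design to planning. A *plan* is a possibly random profile $p\in\mathcal A$. It is *$c$-safe* if $\mathbb E\,W(p_S)\ge c\,\mathrm{OPT}(S)$ whenever $|N\setminus S|\le k$.

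**Lemma 1.**

(a) *Given a $c$-safe plan $p$, let $U_i=\mathrm{MC}_i$ and let $V_i$ be the indicator of the action $p_i$. For every compromise with $|D|\le k$, a pure equilibrium exists and $\mathbb E\,[W^{\rm ne}]\ge(c/3)\,\mathrm{OPT}(S)$.*

(b) *Given any design, choose $p_i\in\arg\max V_i$. If every survivor is blind or isolated, then $W^{\rm ne}\le W(p_S)$.*

*Proof.* For (a), let $C=N\setminus K$. The agents in $B\cup I$ follow $p$. The agents in $C$ then play a game with potential $W(a_C\cup p_B)$, so a pure equilibrium exists. For any equilibrium $a$, set $Y_i=a_{(C\cup B)\setminus\{i\}}$. Then
$$W(p_C)\le W(a_{C\cup B})+\sum_{i\in C}W(p_i\mid Y_i)\le W(a_{C\cup B})+\sum_{i\in C}W(a_i\mid Y_i)\le2W(a_N).$$
The first inequality follows from (1), the second from equilibrium, and the third from submodularity. Also $W(p_{B\cup I})\le W(a_N)$, so $W(p_S)\le3W(a_N)$.

For (b), the profile in which every survivor follows $p$ is an equilibrium. ∎

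When $B=I=\emptyset$, the design in (a) is the usual marginal contribution game among the survivors. It therefore keeps the guarantee of $1/2$ from [2].

**Definition 1.** For $\theta>0$, a *$\theta$-layer* $(Z,z)$ is a set of agents $Z$ with actions $z_i\in\mathcal A_i$ such that $W(z_T)\ge\theta|T|$ for all $T\subseteq Z$.

**Lemma 2.** *Let $(Z,z)$ be a $\theta$-layer.*

(a) *For any $Y\subseteq\mathcal R$, at most $2W(Y)/\theta$ agents $i\in Z$ satisfy $W(z_i\mid Y)\le\theta/2$.*

(b) *There is a set $Y$ with $W(Y)\le2\theta|Z|$ that has the following property. If adding an agent $i\notin Z$ with action $x$ does not give a $\theta$-layer, then $W(x\mid Y)<\theta$.*

*Proof.* If $T$ is the set of agents in (a), then (1) gives $\theta|T|\le W(Y)+\theta|T|/2$.

For (b), let $T^*$ minimize $W(z_T)-2\theta|T|$ over $T\subseteq Z$, and set $Y=z_{T^*}$. Comparison with $T=\emptyset$ gives $W(Y)\le2\theta|Z|$. If $x$ cannot be added, then $W(z_T\cup x)<\theta(|T|+1)$ for some $T\subseteq Z$. With $t=|T\setminus T^*|$,
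$$2\theta t\le W(z_T\cup x\mid Y)\le W(z_T\cup x)-W(z_{T\cap T^*})<\theta(t+1).$$
These inequalities use, in order, the minimality of $T^*$, submodularity, and the layer property. Hence $t=0$ and $W(x\mid Y)<\theta$. ∎

Testing the layer property and finding $Y$ are submodular minimization problems, so both take polynomial time [11].

**Lemma 3.** *For any integer $1\le s\le k$, one can efficiently find a deterministic plan $p$ and a set $H$ of at most $2k$ agents such that, whenever $|N\setminus S|\le k$,*
$$\mathrm{OPT}(S\cap H)\le(12s+4k/s)\,W(p_S),\tag{2}$$
$$\mathrm{OPT}(N\setminus H)\le(26+8k/s)\,W(p_S).\tag{3}$$

*Proof.* Let $v_i=\max_{x\in\mathcal A_i}W(x)$. Agents with $v_i=0$ affect no value, so we discard them.

Start at level $\theta=2\max_iv_i$. At level $\theta$, grow a $\theta$-layer from the empty set by adding unassigned agents one at a time. The action with which agent $i$ is added becomes $p_i$.

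- If the layer reaches $s$ agents, call it *full* and start a new layer at the same level.
- If it has fewer than $s$ agents and cannot be extended, let $Y_\theta$ be the set from Lemma 2(b), and move to level $\theta/2$.

Stop as soon as $2k$ agents, or all agents, have been assigned. A level that assigns nobody has $Y_\theta=\emptyset$, and runs of such levels can be skipped. The procedure is therefore efficient.

Let $H$ be the set of assigned agents, $\theta_i$ the level of $i\in H$, and $\theta_0$ the final level. There are at most $2k/s$ full layers, and each level has at most one other layer. Nobody is assigned at the first level. If $i$ is still unassigned when a later level $\theta$ begins, Lemma 2(b) gives
$$W(Y_{2\theta})\le4s\theta,\qquad W(x\mid Y_{2\theta})<2\theta\quad\text{for all }x\in\mathcal A_i.\tag{4}$$

The agents of $J=N\setminus H$ are then assigned greedily. Each in turn maximizes its marginal value over $Y_{2\theta_0}$ and the actions of the earlier agents in $J$. Call this marginal value $g_i$. By (4), $g_i<2\theta_0$.

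Fix $S$ and let $u=W(p_S)$. A layer at level $\theta$ contains at most $u/\theta$ survivors. In particular, every level containing a survivor has $\theta\le u$, and these levels sum to at most $2u$. Counting full and other layers separately gives
$$\sum_{i\in S\cap H}\theta_i\le(2k/s)u+2su.$$
Apply (1), taking $Y$ to be the union of the $Y_{2\theta}$ over the levels that contain a survivor. By (4),
$$\mathrm{OPT}(S\cap H)\le8su+2\sum_{i\in S\cap H}\theta_i,$$
which proves (2).

For (3), assume $J\ne\emptyset$. Then $|H|=2k$, so $H$ contains at least $k$ survivors. Counting them layer by layer gives $k\le(2k/s+2)u/\theta_0$. Thus $k\theta_0\le(2k/s+2)u$, and since $s\le k$, also $s\theta_0\le4u$. It follows that
$$\mathrm{OPT}(J)\le W(Y_{2\theta_0})+2\sum_{i\in J}g_i\le4s\theta_0+2(u+2k\theta_0)\le(26+8k/s)u.$$
The first inequality is the usual greedy estimate, obtained from (1) with $Y=Y_{2\theta_0}\cup p_J$. The second holds because the $g_i$ of the survivors sum to at most $u$ by submodularity, and at most $k$ agents are disabled. ∎

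*Proof of Theorem 1.* For the lower bound, take $s=\lceil\sqrt k\rceil$ and add (2) and (3). This gives
$$\mathrm{OPT}(S)\le(24\sqrt k+38)\,W(p_S)\le62\sqrt k\,W(p_S).$$
Now apply Lemma 1(a).

For the upper bound, take $q+1$ resources, where $q=\lfloor\sqrt k\rfloor$, and let $W(X)=|X|$. For each pair of resources, create an agent that can select either one. There are $q(q+1)/2\le k$ agents, so all of them may be compromised.

Let $p$ be the plan from Lemma 1(b). If some $p_i=\emptyset$, let only $i$ survive, and the ratio is zero. Otherwise at least $q/2$ agents select the same resource. Let exactly these agents survive. Their welfare is $1$, while their alternative resources are distinct and have total value at least $q/2$. ∎

### B. Randomized Designs

**Theorem 2.** *There is a randomized rule, not necessarily efficient, with $\mathrm{PoA}_k=\Omega(k^{-1/4}/\log^2k)$. Every rule has $\mathrm{PoA}_k=O(k^{-1/4}\log^2k)$, even when $W$ is restricted to matroid rank functions.*

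The lower bound rests on a simple model of unobserved teammates. Given a prior over failure scenarios, each agent samples a scenario in which it takes part and plays its action in that scenario. Fujii [8] analyzes this kind of sampling for independent types. The new step here is an estimate of the overlap between *two* scenarios. If sampling performs badly, then the actions played in two scenarios that share an agent must typically overlap substantially. Submodularity limits the total overlap, so there must be many agents.

We first remove the dependence on $n$ and on the scale of the values.

**Lemma 4.** *Let $\rho\ge1$. Suppose that for every problem with at most $2k$ agents and every integer $m\ge1$, some plan satisfies*
$$\mathbb E\,W(p_Z)\ge m/\rho\quad\text{for all 1-layers }(Z,z)\text{ with }|Z|=m.\tag{5}$$
*Then every problem has a $1/(16\rho L^2)$-safe plan, where $L=\lceil\log_2(8k)\rceil$. It can be sampled efficiently if the plans in (5) can.*

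*Proof.* Take $p^0$ and $H$ from Lemma 3 with $s=k$. By (3), $W(p^0_S)\ge\mathrm{OPT}(N\setminus H)/34$.

Define a second plan $p^1$ as follows. Draw $j,j'$ independently and uniformly from $\{0,\dots,L-1\}$. The sets
$$H_\theta=\{i\in H:\theta\le v_i<2^L\theta\},\qquad\theta=2^t,\quad t\in\mathbb Z,\quad t\equiv j\pmod L,$$
partition $H$. On each nonempty $H_\theta$, use the plan (5) for the objective $W/\theta$ and $m=2^{j'}$. Agents outside $H$ play $\emptyset$.

Fix $S$ and let $\tau=\mathrm{OPT}(S\cap H)$. We claim that $\mathbb E\,W(p^1_S)\ge\tau/(8\rho L^2)$. Assume $\tau>0$, and let the profile $o$ attain $\tau$. Order $S\cap H$, and let $g_i$ be the marginal value of $o_i$ over the preceding actions, so that $\sum_ig_i=\tau$.

Drop the agents with $g_i<\tau/(4k)$, which loses at most $\tau/2$. Group the others into sets $Z_\theta=\{i:\theta\le g_i<2\theta\}$, with $\theta$ a power of two. By submodularity each $(Z_\theta,o)$ is a $\theta$-layer, and
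$$\sum_\theta\theta|Z_\theta|\ge\tau/4.$$

If $Z_\theta\neq\emptyset$, then $\tau/(8k)<\theta\le\tau$. Hence $Z_\theta\subseteq H_\theta$, and the exponents of these values of $\theta$ are distinct modulo $L$. With probability $1/L^2$, the draw $j$ selects $\theta$ and $2^{j'}\le|Z_\theta|<2^{j'+1}$. On that event, applying (5) to any $2^{j'}$ agents of $Z_\theta$ gives expected welfare at least $\theta|Z_\theta|/(2\rho)$. These events are disjoint for different $\theta$, which proves the claim.

Finally, choose between $p^0$ and $p^1$ with equal probability. The lemma follows because $\mathrm{OPT}(S)\le\tau+\mathrm{OPT}(N\setminus H)$ and $8\rho L^2\ge34$. ∎

**Lemma 5.** *For a problem with at most $h$ agents and any $m\ge1$, some plan satisfies (5) with $\rho=180h^{1/4}$.*

*Proof.* By the minimax theorem, it suffices to fix a distribution over 1-layers $(Z,z)$ of size $m$ and attain $m/\rho$ on average.

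Let $w_i=\Pr(i\in Z)$, so that $\sum_iw_i=m$. Let $\pi_i$ be the law of $z_i$ given $i\in Z$, chosen arbitrarily if $w_i=0$. Our plan draws each $p_i$ from $\pi_i$ independently. Put
$$r=\mathbb E\,W(p_Z)>0,\qquad\varepsilon=r/m.$$
We may assume $\varepsilon\le1/180$. Set $d=\lfloor1/(80\varepsilon)\rfloor$, so that $d\ge1/(160\varepsilon)$.

*Step 1: two trials with small overlap.* A *trial* $(Z,z,F)$ consists of a random layer and the set $F=p_Z$, for an independent draw of the plan. Take a trial $(Z,z,F)$ and $d$ further independent trials with sets $F_1,\dots,F_d$. The $d$ differences
$$W(F\mid F_1\cup\dots\cup F_{t-1})-W(F\mid F_1\cup\dots\cup F_t)$$
are nonnegative and sum to at most $W(F)$. Fix an index $t$ whose difference $M$ has expectation at most $r/d$. Write $(Z',z',F')$ for trial $t$, and let $Y=F_1\cup\dots\cup F_{t-1}$. Then $\mathbb E\,W(Y)\le dr$ and
$$M=W(F\cup Y)+W(F'\cup Y)-W(F\cup F'\cup Y)-W(Y).$$

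Draw $d$ more independent plans $x^1,\dots,x^d$, and let $X_i=x_i^1\cup\dots\cup x_i^d$. Call $i\in Z\cap Z'$ *good* if

- (G1) $W(F')\le10r$,
- (G2) $W(z_i\mid F')\le1/2$,
- (G3) $W(X_i\mid F)+W(X_i\mid F')\le d/8$,
- (G4) $W(X_i\mid Y)\ge d/4$.

Let $\Gamma$ be the number of good agents.

*Step 2: there are few good agents.* Conditions (G1) and (G2), with Lemma 2(a), give $\Gamma\le20r$. For any $i$,
$$\begin{aligned}&W(F\cup Y)+W(F'\cup Y)+W(X_i\mid F)+W(X_i\mid F')\\&\qquad\ge W(F\cup Y\cup X_i)+W(F'\cup Y\cup X_i)\\&\qquad\ge W(F\cup F'\cup Y)+W(Y\cup X_i).\end{aligned}$$
The first inequality holds because marginal values decrease, and the second by submodularity and monotonicity. If a good agent exists, (G3) and (G4) therefore give $M\ge d/8$. So $\Gamma\le160rM/d$ in every outcome, and
$$\mathbb E\,\Gamma\le160r^2/d^2.\tag{6}$$

*Step 3: a shared agent is usually good.* Define a probability measure $\Pr^*$ by selecting $i$ with probability $w_i/m$ and then conditioning on $i\in Z\cap Z'$. Given $i$, the two trials, the set $Y$, and the plans $x^j$ remain mutually independent, and $z_i$ has law $\pi_i$. If a quantity $\varphi_i$ does not depend on the primed trial, then
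$$\mathbb E^*\varphi_i=\frac1m\,\mathbb E\sum_{i\in Z}\varphi_i.\tag{7}$$
The same holds with the two trials exchanged. In particular $\mathbb E^*W(F')=r$, so (G1) fails with probability at most $1/10$.

Next, write $F=p_Z$, and let $Z_{<i}$ be the members of $Z$ that precede $i$. Since $x_i^j$ and $p_i$ have the same law,
$$\mathbb E\sum_{i\in Z}W(x_i^j\mid F)\le\mathbb E\sum_{i\in Z}W(x_i^j\mid p_{Z_{<i}})=\mathbb E\sum_{i\in Z}W(p_i\mid p_{Z_{<i}})=r.$$
By (7), $\mathbb E^*W(x_i^j\mid F)\le\varepsilon$, and likewise for $F'$. Under $\Pr^*$, the pairs $(z_i,F')$ and $(x_i^1,F')$ have the same law. By Markov's inequality, (G2) fails with probability at most $2\varepsilon$. The left side of (G3) has expectation at most $2d\varepsilon$, so (G3) fails with probability at most $16\varepsilon$. These two probabilities sum to at most $1/10$.

For (G4), let $Y^+=Y\cup\bigcup_{i\in Z}X_i$. Subadditivity gives $\mathbb E\,W(Y^+)\le2dr$. Write $X_i^{<j}=x_i^1\cup\dots\cup x_i^{j-1}$. For each $j$,
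$$\begin{aligned}{\Pr}^*\big[W(x_i^j\mid Y\cup X_i^{<j})\le\tfrac12\big]&={\Pr}^*\big[W(z_i\mid Y\cup X_i^{<j})\le\tfrac12\big]\\&\le{\Pr}^*\big[W(z_i\mid Y^+)\le\tfrac12\big]\le4d\varepsilon.\end{aligned}$$
The equality holds because, given $i$, both $x_i^j$ and $z_i$ have law $\pi_i$ and are independent of $Y\cup X_i^{<j}$. The last inequality follows from Lemma 2(a) and (7).

The $d$ increments $W(x_i^j\mid Y\cup X_i^{<j})$ sum to $W(X_i\mid Y)$. If (G4) fails, more than half of them are at most $1/2$. By Markov's inequality, this has probability at most $8d\varepsilon\le1/10$.

*Step 4: counting.* Let $q_i=\Pr(i\text{ is good}\mid i\in Z\cap Z')$. Step 3 shows that $\sum_iw_iq_i\ge m/2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\Gamma=\sum_iw_i^2q_i\ge\sum_i(w_iq_i)^2\ge\frac{m^2}{4h}.$$
Together with (6), this gives $d^2\le640h\varepsilon^2$. Since $d\ge1/(160\varepsilon)$ and $640\cdot160^2<64^4$, we obtain $\varepsilon\ge1/(64h^{1/4})$. ∎

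*Proof of Theorem 2.* The lower bound follows from Lemma 5 with $h=2k$, Lemma 4, and Lemma 1(a).

For the upper bound, we build a problem with $d^4$ agents and $d^3$ failure scenarios. In each scenario, every survivor has one useful action. The useful actions are jointly worth about $d^2$, while all other actions of the survivors are jointly worth about $d$. This resembles the matching contractors of [12]. Our use of expansion and truncation to give many sets low rank follows Balcan and Harvey [13]. We apply the construction at two scales to reach the fourth root.

Assume $k$ is large. Let $d$ be the largest multiple of $4$ with $d^4\le k$, and put
$$\ell=\lceil4\log_2d\rceil,\qquad\gamma=d/4,\qquad\beta=2d\ell.$$
Write $[d]=\{1,\dots,d\}$.

*Step 1: a squad of $d$ agents.* There are sets $S_1,\dots,S_d\subseteq[d]$ such that

- each $|S_s|\ge\gamma$,
- $|S_s\setminus S_t|\ge\ell$ whenever $s\ne t$,
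- any $\ell$ of the sets have at most $\ell$ common elements.

Indeed, independent uniformly random subsets have the first two properties with probability $1-o(1)$ by Chernoff's bound. They violate the third with probability at most $d^{2\ell}2^{-\ell^2}=o(1)$.

A squad has agents $[d]$ and resources $[d]\times[d]$. Agent $i$ may select any single resource $(i,t)$. Define
$$O_s=\{(i,s):i\in S_s\},\qquad F_s=\{(i,t):i\in S_s,\ t\ne s\}.$$
For $P\subseteq[d]$, let $F_P=\bigcap_{s\in P}F_s$, with $F_\emptyset=[d]\times[d]$. Set
$$c_P(X)=\beta-\gamma|P|+|X\setminus F_P|,\qquad f(X)=\min\Big\{|X|,\ \min_{|P|\le\ell}c_P(X)\Big\}.$$

The function $f$ is nondecreasing, and $f(\emptyset)=0$. If $\ell\le|P|\le2\ell$, then $|F_P|\le d\ell$, so $c_P(X)\ge|X|$. Hence $f\le c_P$ for all $|P|\le2\ell$.

We have $F_{P\cap P'}\supseteq F_P\cup F_{P'}$ and $F_{P\cup P'}=F_P\cap F_{P'}$. Counting each resource separately therefore gives
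$$c_P(X)+c_{P'}(Y)\ge c_{P\cap P'}(X\cup Y)+c_{P\cup P'}(X\cap Y),$$
$$c_P(X)+|Y|\ge c_P(X\cup Y)+|X\cap Y|.$$
Also $|X|+|Y|=|X\cup Y|+|X\cap Y|$. Whichever terms attain $f(X)$ and $f(Y)$, one of these three relations shows that $f$ is submodular.

Now let $X\supseteq F_s$. Then $|X|\ge\gamma(d-1)\ge\beta$, and $c_\emptyset(X)=\beta$. If $|P|\le\ell$ and $P$ contains some $t\ne s$, then $|X\setminus F_P|\ge|F_s\setminus F_t|\ge(d-1)\ell$, so $c_P(X)\ge\beta$. Only $P=\{s\}$ can give less than $\beta$. Therefore
$$f(F_s)=\beta-\gamma,\qquad f(F_s\cup O_s)=\beta.\tag{8}$$

*Step 2: assigning squads to scenarios.* Let $\Sigma$ be a set of $d^3$ scenarios. We claim that there are $d$ partitions of $\Sigma$ into blocks of size $d$ such that
$$\text{every }J\subseteq\Sigma\text{ with }|J|\le2d\text{ meets at least }(d-\ell)|J|\text{ blocks in total.}\tag{9}$$

Choose the partitions independently and uniformly. Fix $J$ of size $j\le2d$, and reveal the block of each of its members in each partition. Each of these $dj$ steps repeats an already revealed block with conditional probability at most $2d^2/(d^3-2d)\le3/d$. The number $\xi$ of repeats thus satisfies $\mathbb E\,2^\xi\le e^{3j}$, so $\Pr(\xi>\ell j)\le(e^32^{-\ell})^j$. Since $\sum_{j\ge1}(d^3e^32^{-\ell})^j<1$, a union bound proves the claim.

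Create one squad, with its own resources, for each of the $d^3$ blocks. This gives $d^4\le k$ agents. Label the scenarios within each block by $1,\dots,d$.

A scenario $\sigma$ belongs to $d$ blocks. In a block where $\sigma$ has label $s$, the agents $S_s$ of that squad survive. All other agents are disabled. Let $S^\sigma$, $F^\sigma$, and $O^\sigma$ be the unions of the corresponding sets $S_s$, $F_s$, and $O_s$ over these $d$ squads.

*Step 3: the objective.* Let $f_0$ be the sum of the squads' copies of $f$. Put $F^J=\bigcup_{\sigma\in J}F^\sigma$ and $\Delta=(d-\ell)(\beta-\gamma)-\gamma\ge0$. Define
$$\delta_J(X)=f_0(X\cup F^J)-\Delta|J|,\qquad W(X)=\min\Big\{\gamma d,\ \min_{|J|\le d}\delta_J(X)\Big\}.$$
By (8) and (9),
$$\delta_J(X)\ge(\beta-\gamma)(d-\ell)|J|-\Delta|J|=\gamma|J|\qquad\text{for }|J|\le2d.\tag{10}$$
Hence $W(\emptyset)=0$, and $W\le\delta_J$ for all $|J|\le2d$. The function $W$ is also nondecreasing.

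Because $f_0$ is submodular and nondecreasing,
$$\delta_J(X)+\delta_{J'}(Y)\ge\delta_{J\cup J'}(X\cup Y)+\delta_{J\cap J'}(X\cap Y).$$
This proves the submodular inequality for $W$ when both $W(X)$ and $W(Y)$ are below $\gamma d$. If either equals $\gamma d$, the inequality follows from monotonicity. Finally, $W$ is integer valued and $W(X)\le f_0(X)\le|X|$, so it is a matroid rank function.

*Step 4: comparing a plan with the optimum.* For every scenario $\sigma$,
$$W(F^\sigma)\le\delta_{\{\sigma\}}(F^\sigma)=\ell(\beta-\gamma)+\gamma\le2d\ell^2.$$

Let $|J|\le d$ and $J'=J\cup\{\sigma\}$. By (8), each of the $d$ squads of $\sigma$ contributes at least $\beta$ to $f_0(O^\sigma\cup F^{J'})$. This is $\gamma$ more than was counted in (10), so
$$\delta_J(F^\sigma\cup O^\sigma)\ge\delta_{J'}(F^\sigma\cup O^\sigma)\ge\gamma|J'|+\gamma d.$$
Thus $W(F^\sigma\cup O^\sigma)=\gamma d$, and subadditivity gives
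$$\mathrm{OPT}(S^\sigma)\ge W(O^\sigma)\ge d^2/4-2d\ell^2\ge d^2/8.$$

Every resource available to $S^\sigma$ lies in $F^\sigma\cup O^\sigma$. Any profile $p$ therefore satisfies
$$W(p_{S^\sigma})\le2d\ell^2+|p_N\cap O^\sigma|.$$
The $d^3$ sets $O^\sigma$ are disjoint and $|p_N|\le d^4$, so the last term averages at most $d$ over $\sigma$. For any random plan, some scenario thus has $\mathbb E\,W(p_{S^\sigma})\le3d\ell^2$. By Lemma 1(b), $\mathrm{PoA}_k\le24\ell^2/d=O(k^{-1/4}\log^2k)$. ∎

### C. Efficient Randomized Designs

**Theorem 3.** *There is an efficient randomized rule with $\mathrm{PoA}_k=\Omega(k^{-1/3}/\log^2k)$. Conversely, suppose a rule accesses $W$ only through value queries, and makes at most $Q\ge1$ queries on problems with at most $k$ agents and at most $k^{4/3}$ nonempty actions in total, each a single resource. Then*
$$\mathrm{PoA}_k=O\big(k^{-1/3}\log(Qk)\big).$$
*In particular, every efficient rule has $\mathrm{PoA}_k=O(k^{-1/3}\log k)$, with a constant that depends on the rule.*

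The rule in Theorem 2 solves a zero-sum game over all layers. Theorem 3 shows that some such expense is unavoidable, since improving on $k^{-1/3}$ by a factor $k^\eta$ requires $\exp(\Omega(k^\eta))$ queries.

The efficient rule handles large sets of survivors with layers. It handles small sets by having each agent spread its choice over several actions, in the spirit of the square-root guarantees in [8], [14]. The query bound uses the hidden-set method of [15].

*Proof.* For the lower bound, let $d=\lceil(2k)^{1/3}\rceil$. By Lemmas 4 and 1(a), it suffices to attain (5) efficiently with $\rho=24d$. Let $(Z,z)$ be any 1-layer of size $m$.

*Case $m\ge6d^2$.* Grow disjoint $\frac12$-layers of size $d^2$ as in Lemma 3, until a smaller layer $Z_0$ cannot be extended. There are at most $d$ full layers. Their members play their layer actions, and all other agents play $\emptyset$.

Lemma 2(b) gives a set $Y$ with $W(Y)<d^2$ over which every action of every unassigned agent has marginal value below $1/2$. By Lemma 2(a), fewer than $2d^2$ members of $Z$ are unassigned. Fewer than $d^2$ belong to $Z_0$. So at least $m/2$ lie in full layers, and some full layer contains at least $m/(2d)$ of them. Hence $W(p_Z)\ge m/(4d)$.

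*Case $m<6d^2$.* Each agent builds a list by repeatedly appending an action whose marginal value over the list exceeds $1/2$. It stops when the list has $d$ entries or no such action remains. Call the list *short* if it has fewer than $d$ entries, and pad it with $\emptyset$ to length $d$. Let $X_i$ be the union of the list. Each agent independently plays a uniformly random entry.

Let $u=\mathbb E\,W(p_Z)$ and $X_Z=\bigcup_{i\in Z}X_i$. Shifting all chosen indices cyclically yields $d$ identically distributed plans whose actions on $Z$ cover $X_Z$. Thus $W(X_Z)\le du$. If at least $m/2$ members of $Z$ have short lists, Lemma 2(a) gives $m/2\le2W(X_Z)$, so $u\ge m/(4d)$.

Otherwise at least $m/2$ members have $W(X_i)\ge d/2$. Reveal their choices in order. If $Y$ is the union of the earlier choices, the next has expected marginal value at least
$$W(X_i\mid Y)/d\ge1/2-W(Y)/d.$$
Since $\mathbb E\,W(Y)\le u$, either $u\ge d/4>m/(24d)$, or each of these choices contributes at least $1/4$ in expectation and $u\ge m/8$. This proves (5).

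For the upper bound, let $d=\lfloor k^{1/3}\rfloor$ and $\ell=\lceil\log_2(3Qk)\rceil$. Take $d^3$ agents, where agent $i$ may select one resource $(i,t)$ with $t\in[d]$. Let each agent survive independently with probability $1/d$, and draw independent uniform indices $t_i\in[d]$. Put $F=\{(i,t):i\in S,\ t\ne t_i\}$, and define
$$W(X)=\min\big\{d^2,\ |X\setminus F|+\min(\ell d,|X\cap F|)\big\},\qquad W_0(X)=\min\{d^2,|X|\}.$$
Both functions are nondecreasing and submodular, and $W\le W_0$.

Fix a query $X$ and a subset $X'\subseteq X$ of size $W_0(X)$. If $|X'\cap F|\le\ell d$, then $W(X)=W_0(X)$. Let $\xi$ be $1/d$ times the number of resources in $X'$ that belong to survivors. It is a sum of independent variables in $[0,1]$ and has mean at most $1$, so $\mathbb E\,2^\xi\le e$. Therefore
$$\Pr[W(X)\ne W_0(X)]\le\Pr[\xi>\ell]\le e2^{-\ell}.$$

Fix the rule's random draws, and let $p^0$ be the plan from Lemma 1(b) when the rule is run on $W_0$. With probability at least $1-1/k$, the oracle $W$ gives the same answer to every query of this run, so the rule again produces $p^0$. The expected number of survivors with $p_i^0=\{(i,t_i)\}$ is at most $d$. The plan $p$ produced on $W$ therefore satisfies
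$$\mathbb E\,W(p_S)\le\ell d+d+d^2/k\le(\ell+2)d.$$
The same bound holds after averaging over the rule's draws.

On the other hand, $\mathrm{OPT}(S)\ge\min\{d^2,|S|\}$. The variable $|S|$ has mean $d^2$ and variance at most $d^2$, so $\mathbb E\,\mathrm{OPT}(S)\ge d^2-d/2\ge d^2/2$. Averaging the definition of $\mathrm{PoA}_k$ over these problems and compromises gives $\mathrm{PoA}_k\le2(\ell+2)/d$. ∎

## III. Consequences for Related Models

In the Bayesian model of [8], each player's private type determines its action set, and welfare is nonnegative, nondecreasing, and submodular. The *strategy representability gap* is the best expected welfare when each action depends only on the player's own type, divided by the expected optimum. Its worst-case value is $\Theta(n^{-1/2})$ when the type sets are unrestricted. Our results determine the exponent when each player has boundedly many types.

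**Corollary 1.** *If the players have $T\ge2$ types in total, the gap is $\Omega(T^{-1/4}/\log^2T)$ for every prior. There are instances with $n$ players and two types per player whose gap is $O(n^{-1/4}\log^2n)$.*

*Proof.* Subtract the welfare of the empty set, which can only lower the ratio. Treat each player–type pair as an agent and the realized pairs as the survivors. Lemmas 4 and 5, with $k=T$, give a random strategy with the stated guarantee for every type profile. By monotonicity, opting out can be replaced by any action. For a fixed prior, some realization of this strategy does at least as well as its average.

For the second claim, use the problem from Theorem 2 with $k=n$ and a uniformly random scenario. Each player's type records whether it survives, and a disabled type has one action of no value. Pad with valueless players to reach $n$. ∎

Awerbuch, Hajiaghayi, Kleinberg, and Leighton [14] study clients that must choose servers without knowing which other clients are active, and they prove that a polynomial loss of throughput is unavoidable. This corresponds to single-resource actions with $W(X)=|X|$. When the client–server graph is known and the random assignment is drawn in advance, Lemmas 4 and 5 give competitive ratio $O(n^{1/4}\log^2n)$ for $n$ clients.

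## IV. Conclusion

A designer who knows the problem, but not which agents will fail, can improve substantially on the $1/k$ guarantee of standard utilities. Measured against the survivors' optimum, the best exponent is $1/2$ for deterministic designs. With hidden randomization, it is $1/3$ for polynomial-time designs that use value queries and $1/4$ without a computational limit. Blindness and isolation lead to the same exponent in each case.

Logarithmic gaps remain in Theorems 2 and 3. The hard instances for those theorems use matroid rank functions, and we do not know whether coverage objectives admit better exponents.
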